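# Problem-dependent regret of contextual bandits with concave rewards, and a lower bound for fair ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Do et al. (2023) reduce contextual bandits with concave rewards (CBCR) to scalar bandits, obtain regret $\tilde O(T^{-1/2})$, and ask whether optimal problem-dependent bounds can be recovered. We construct a fair ranking problem with two items and one unknown click probability $\theta$ in which no algorithm improves this rate, even with instance-dependent constants. Yet every linear objective admits regret $O(\ln T/T)$ on every instance. If the binary digits of $\theta$ are i.i.d. with entropy $H>0$, every algorithm almost surely has regret at least $T^{-(1+H)/2-o(1)}$.

For smooth fairness objectives and $d$ unknown click probabilities, we show that Frank-Wolfe with upper confidence bounds matches a local lower bound, up to logarithms and a factor $d^2$. The instances where its regret reaches $T^{\gamma-1}$ have Hausdorff dimension at most $d-2\gamma$, and no algorithm can guarantee less. The reduction cannot certify these rates: in our example, every algorithm has scalar regret at least $T^{1/2-o(1)}$ on almost every instance.

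## 1 Introduction

A recommender system that balances user satisfaction against the exposure of items optimizes a concave function of several average rewards. Do et al. (2023) model this task as CBCR. They bound the regret of any algorithm by its regret on a scalar bandit problem whose weights are Frank-Wolfe (FW) gradients. The resulting rate $T^{-1/2}$ is optimal when the hard instance may change with $T$.

A deployed system faces one fixed instance. In classical bandits this makes a large difference, since the average regret on each instance is $O(\ln T/T)$ (Lai & Robbins, 1985). Do et al. (2023, App. D) leave open whether their approach can give optimal problem-dependent bounds. We study this question for objectives that add user utility to a concave function of exposure, the form used in their ranking experiments.

Our main result is that *fairness of exposure can destroy logarithmic regret*. We take a two-armed bandit and add users whose preferences are perfectly known. These users cause no regret under a linear objective. Under the Gini objective or a quadratic one, they force every algorithm to have polynomial cumulative regret on fixed instances, with any exponent in $(0,1/2)$.

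We then determine how much improvement remains possible for smooth objectives. A single quantity, computed from the increments of the optimal value, gives both a local lower bound and an upper bound for FW with upper confidence bounds. It follows that this algorithm has regret $\tilde O(1/T)$ on *almost every instance*, with no gap, margin or strong concavity assumption. Its set of slow instances has the smallest dimension that can be guaranteed. We also prove that these rates *cannot be obtained by bounding the scalar regret*.

**Related work.** The closest results are those of Berthet & Perchet (2017). Without contexts, they prove fast rates for FW with upper confidence bounds when the optimum is a vertex with positive gaps, or is interior for a strongly concave objective. Goldenshluger & Zeevi (2009) obtain polynomial minimax rates for a scalar contextual bandit under margin conditions. Our example creates a margin problem through the objective alone, and its lower bounds hold on fixed instances. Appendix A discusses further work and the origin of our tools.

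## 2 Concave rewards with unknown click probabilities

**Notation.** We write $\lesssim$ for inequality up to a universal constant, $e_k$ for the $k$-th basis vector, and $\Lambda=\ln(eT)$. Norms are Euclidean, $H$ is the binary entropy in bits, and $\dim$ is Hausdorff dimension.

**Setting.** At step $t$, the learner sees an independent context $x_t\sim P$ and picks $a_t$ from a finite set. It observes
$$y_t=(w_t,u_t,\chi_t)\in\mathbb R^m\times\mathbb R\times\{0,1\}^d,$$
whose law depends only on $(x_t,a_t)$ and has mean $\mu(x_t,a_t)$. Here $w_t$ is the exposure vector and $u_t$ is the utility from items of known value. For each $k$ with $\chi_{t,k}=1$, the learner also observes an independent click $c_{t,k}\sim\mathrm{Bernoulli}(\theta_k)$. The *instance* $\theta\in[0,1]^d$ is unknown. The reward and objective are
$$r_t=\Big(w_t,\;u_t+\sum_k\chi_{t,k}c_{t,k}\Big),\qquad f(z)=\psi(z_{1:m})+z_{m+1},$$
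with $\psi$ concave. Except for the Gini objective in Section 4, we use the following assumption.

**Assumption A.** *$\|w_t\|\le1$, $u_t$ is uniformly bounded, and $\psi$ has $C$-Lipschitz gradients on $\mathbb R^m$.*

**Example 1 (Multi-armed bandits).** Take no context, $u_t=0$ and $w_t=\chi_t=e_{a_t}$. The classical problem is $\psi=0$.

**Example 2 (Fair ranking).** Consider the position-based model of Do et al. (2023, Sec. 4). Suppose each item value is either known or a coordinate of $\theta$, with distinct coordinates for distinct items in a context. Then $\chi_t$ records which unknown values were exposed, and $w_t$ is the rescaled exposure vector.

**The learning problem.** Let $\mathcal Y$ be the set of means of $y_t$ under stationary randomized policies. It is convex and compact (Do et al., 2023, Lem. 7), and does not depend on $\theta$. For $y=(w,u,\phi)$, define
$$f_\theta(y)=\psi(w)+u+\langle\theta,\phi\rangle,\qquad F(\theta)=\max_{y\in\mathcal Y}f_\theta(y),\qquad \ell_\theta(y)=F(\theta)-f_\theta(y).$$
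Let $\hat s_T$ and $\hat y_T$ be the averages of $r_t$ and $y_t$ over $T$ steps. Realized clicks fluctuate at scale $T^{-1/2}$, so we study the expected regret
$$R_T(\theta)=F(\theta)-\mathbb E_\theta f(\hat s_T)=\mathbb E_\theta\,\ell_\theta(\hat y_T).$$
It is nonnegative by Jensen's inequality. An algorithm is *anytime* if it does not depend on $T$.

## 3 Problem-dependent bounds for smooth objectives

We first define the complexity of an instance and prove a lower bound. We then show that FW attains it, and measure the set of hard instances. Full proofs are in Appendix C.

### 3.1 A local lower bound

For a coordinate $k$ and a step $h>0$, let
$$\delta^+=F(\theta+he_k)-F(\theta),\qquad\delta^-=F(\theta)-F(\theta-he_k).$$
The function $F$ is convex with slopes in $[0,1]$ along each coordinate, so $0\le\delta^-\le\delta^+\le h$. With $0/0=0$, define
$$\Gamma_T(\theta;k,h)=\min\Big\{T(\delta^+-\delta^-),\ \frac{\delta^+-\delta^-}{h\,\delta^+}\Big\},\qquad\Gamma_T(\theta)=\max_k\sup_{0<h\le1/8}\Gamma_T(\theta;k,h).$$
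The difference $\delta^+-\delta^-$ is the cost per step of confusing $\theta+he_k$ with $\theta-he_k$. A learner with small regret needs about $1/(h\delta^+)$ steps to tell them apart. We always have $\Gamma_T(\theta;k,h)\le\min\{Th,1/h\}\le\sqrt T$.

**Theorem 1.** *Under Assumption A, let $\theta\in[\frac14,\frac34]^d$, $k\le d$, $h\in(0,\frac18]$ and $T\ge1$. There is $t\le T$ such that every algorithm, even one that knows $P,\theta,k,h$ and $t$, satisfies*
$$\max_{\pm}\ t\,R_t(\theta\pm he_k)\ \ge\ \frac{\Gamma_T(\theta;k,h)}{2400}-C.$$

Choose $(k,h)$ attaining half of $\Gamma_T(\theta)$. Then both instances lie within $2/\Gamma_T(\theta)$ of $\theta$. Table 1 lists typical values.

| Shape of $F$ | Situation | Order of $\Gamma_T(\theta)$ |
|---|---|---|
| $F(v)=\max\{v,\theta+\Delta\}$ | arm with gap $\Delta\le1/16$ | $\min\{1/\Delta,\sqrt T\}$ |
| $F'(\theta)>0$, $\ \delta^+-\delta^-\asymp h^2$ | curved interior optimum | $1$ |
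| $F(v)=F(\theta)+(v-\theta)_+^2$ | arm about to enter the optimal policy | $T^{1/3}$ |
| $F'(\theta)>0$, $\ \delta^+-\delta^-\asymp h^{1+s}$ | margin exponent $s\in(0,1)$ | $T^{(1-s)/2}$ |

*Table 1: The complexity for $d=1$ and large $T$.*

### 3.2 Frank-Wolfe attains the lower bound

Let $N_{t,k}=\sum_{s\le t}\chi_{s,k}$ and $\beta=4\sqrt\Lambda$. Define
$$\hat\theta_{t,k}=\frac{\sum_{s\le t}\chi_{s,k}c_{s,k}}{N_{t,k}+1},\qquad U_{t,k}=\hat\theta_{t,k}+\frac{\beta}{\sqrt{N_{t,k}+1}}.$$
Starting from $\hat y_0=0$, the algorithm FW-UCB plays
$$a_t\in\arg\max_a\big\langle(\nabla\psi(\hat w_{t-1}),\,1,\,U_{t-1}),\ \mu(x_t,a)\big\rangle .$$
In Example 2, this is FW-LinUCBRank of Do et al. with one-hot features for the unknown values and a constant confidence radius. The maximization is then a sort, which needs neither $P$ nor the position weights (Do et al., 2023, Prop. 4).

**Theorem 2.** *Under Assumption A, for every $\theta\in[0,1]^d$ and $t\le T$, FW-UCB satisfies*
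$$t\,R_t(\theta)\lesssim d^2\Lambda^3\big(1+\Gamma_T(\theta)\big)+C\Lambda.$$

*Proof sketch.* The usual analysis charges each observation its confidence width, which sums to order $\sqrt T$. We subtract the same charge for an optimal policy, with observation frequencies $\phi^*$, and sum by parts. Only the excess $(\sqrt{N_{t,k}}-\sqrt{t\phi_k^*})_+$ remains. This excess is at most a small multiple of the regret plus a multiple of $1+\Gamma_T(\theta)$. ∎

### 3.3 The size of the set of hard instances

For an anytime algorithm and $\gamma\in(0,\frac12]$, let
$$E_\gamma=\Big\{\theta\in(0,1)^d:\ \limsup_{T\to\infty}\frac{\ln(T R_T(\theta))}{\ln T}\ge\gamma\Big\}.$$
*Anytime FW-UCB* restarts FW-UCB on epochs of lengths $1,2,4,\dots$

**Theorem 3.** *Under Assumption A, for every context distribution, anytime FW-UCB satisfies:*

1. *$R_T(\theta)=O(\ln^4T/T)$ for Lebesgue-almost every $\theta$.*
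2. *$\dim E_\gamma\le d-2\gamma$ for every $\gamma\in(0,\frac12]$.*

## 4 Lower bounds for ranking with fairness of exposure

We now show that these exceptional instances are unavoidable. Full proofs are in Appendix D.

**The problem.** There are two items and one slot, and $w_t=e_{a_t}$. Every user clicks on item 2 with probability $1/2$. Users differ in their value for item 1:

- With probability $3/4$ the user is *new*, and clicks on item 1 with unknown probability $\theta$.
- With probability $1/4$ the user is *returning*, and clicks on item 1 with probability $x\sim\rho$. The context reveals $x$.

Thus $d=1$, and $\chi_t=1$ when item 1 is shown to a new user. This is a linear ranking problem in the sense of Do et al., with parameter $(\theta,1)$.

To define $\rho$, take a binary word $\omega$ of length $n\ge0$ with $j$ ones. Let $I_\omega\subseteq[0,1)$ be the half-open interval of numbers whose binary expansion starts with $\omega$, and let $x_\omega$ be its midpoint. Set
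$$\kappa(\omega)=\frac1{(n+1)\binom nj},\qquad\rho(\{x_\omega\})=\frac{\kappa(\omega)}{(n+1)(n+2)}.$$
The weights $\kappa$ sum to one at each length, so $\rho$ is a probability measure.

**Objectives.** We consider
$$\psi_{\rm Gini}(w)=-\tfrac12|w_1-w_2|,\qquad\psi_{\rm quad}(w)=-\tfrac12(w_1-w_2)^2.$$
The first is the objective of Do et al. (2023, Ex. 2) with trade-off parameter 1. The second satisfies Assumption A with $C=2$.

Under any fixed *linear* objective, returning users can be served optimally from the start and new users form a two-armed bandit. Regret $O(\ln T/T)$ is then attainable for every $\theta$ (Auer et al., 2002).

**Results.** Let $\nu_p$ be the law of a number in $[0,1]$ whose binary digits are i.i.d. Bernoulli$(p)$.

**Theorem 4.** *Fix either objective and any anytime algorithm, which may know everything except $\theta$.*

1. *For every $p\in(0,1)$ and $\nu_p$-almost every $\theta\in[\frac14,\frac34]$,*
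$$R_T(\theta)\ge T^{-\frac{1+H(p)}2-o(1)}\quad\text{as }T\to\infty.$$
*Consequently, $\dim E_\gamma\ge1-2\gamma$ for every $\gamma\in(0,\frac12)$.*
2. *For every positive sequence $\alpha_T\to0$, there is a dense $G_\delta$ set of $\theta\in[\frac14,\frac34]$ on which $R_T(\theta)\ge\alpha_T/\sqrt T$ for infinitely many $T$.*

*Conversely, for $\psi_{\rm quad}$, anytime FW-UCB has $R_T(\theta)\le T^{-(1+H(p))/2+o(1)}$ at every $\theta\in[\frac14,\frac34]$ whose digits have limiting frequency $p\in(0,1)$.*

*Proof sketch.* The optimal policy randomizes on new users, so the price of exposure must make it indifferent about them. It therefore shows item 1 to a returning user when $x>\theta$. Although that user's preferences are known, the correct action depends on $\theta$, which is known only to precision $T^{-1/2}$. Around a $\nu_p$-typical point, a window of this width has $\rho$-mass about $T^{-H(p)/2}$. ∎

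Adding $d-1$ unobserved coordinates shows that the dimension in Theorem 3 is optimal for every $d$. Part 2 rules out any guarantee $R_T(\theta)\le K(\theta)\,b_T$ with $b_T=o(T^{-1/2})$, however large $K(\theta)$ is.

**The limit of the reduction.** Theorem 2 of Do et al. bounds the regret by $R_T^{\rm scal}/T$ plus nonnegative terms. Here $R_T^{\rm scal}$ is the cumulative regret for the scalar rewards $\langle\nabla f(\hat s_{t-1}),r_t\rangle$, measured against the best action at each step.

**Theorem 5.** *For $\psi_{\rm quad}$, every anytime algorithm has $\mathbb E_\theta R_T^{\rm scal}\ge T^{1/2-o(1)}$ for Lebesgue-almost every $\theta\in[\frac14,\frac34]$.*

On almost every instance, FW-UCB thus has regret $\tilde O(1/T)$, while the reduction certifies at best $T^{-1/2-o(1)}$ with any scalar algorithm.

## 5 Conclusion

With concave rewards, no problem-dependent rate better than $T^{-1/2}$ holds on all instances. For smooth fairness objectives, the rate $T^{\gamma-1}$ holds outside a set of codimension $2\gamma$, and this is the best possible guarantee. Frank-Wolfe attains it, although its scalar regret does not reveal this.

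Our upper bounds require a smooth objective that is additive in utility, and finitely many separately observed click probabilities. We do not treat general linear features. The factor $d^2\ln^3T$ between Theorems 1 and 2 may also be improvable.

## References

- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
- S. Agrawal, N. Devanur and L. Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. *COLT*, 2016.
- A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 1998.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *NeurIPS*, 2017.
- P. Billingsley. *Ergodic Theory and Information*. Wiley, 1965.
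- V. Do, E. Dohmatob, M. Pirotta, A. Lazaric and N. Usunier. Contextual bandits with concave rewards, and an application to fair ranking. *ICLR*, 2023. arXiv:2210.09957.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. Preprint, 2015.
- X. Fontaine, Q. Berthet and V. Perchet. Regularized contextual bandits. *AISTATS*, 2019.
- A. Goldenshluger and A. Zeevi. Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability*, 2009.
- C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.
- *Improved regret bounds for stochastic contextual bandits with general constraints.* arXiv:2612.35010, 2026.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.
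- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, 1953.
- K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst case. *NeurIPS*, 2021.
- Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty. Local minimax complexity of stochastic convex optimization. *NeurIPS*, 2016.

## A Related work

Agrawal & Devanur (2014) and Agrawal et al. (2016) give worst-case guarantees for concave rewards. Fontaine et al. (2019) obtain fast and intermediate rates with a regularizer applied separately in each context. Our lower bound instead relies on an objective that couples the contexts.

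For knapsack constraints, logarithmic regret is known under non-degeneracy conditions, together with square-root lower bounds when such conditions fail (Flajolet & Jaillet, 2015; Sankararaman & Slivkins, 2021). The recent contextual result arXiv:2612.35010 also uses a gap and a non-degenerate linear program. Guan & Xu (2026) prove logarithmic bounds for Pareto regret, which does not require a prescribed trade-off.

Several of our tools have classical origins. Measuring difficulty by a hardest two-point problem follows Donoho & Liu (1991) and Zhu et al. (2016). Lower bounds on fixed instances are in the spirit of Antos & Lugosi (1998), and Lemma 10 is a quantitative variant of Le Cam's (1953) principle that superefficiency is rare. Lemma 9 parallels the $\ln^2T$ Bayes regret of Lai (1987). The weights $\kappa$ are Laplace's uniform mixture of Bernoulli sequences.

## B Preliminaries

Let $\mathcal F_t$ be the history after step $t$, and let $\tilde y_t=\mathbb E[y_t\mid\mathcal F_{t-1}]\in\mathcal Y$. Write $\bar y_t=(\bar w_t,\bar u_t,\bar\phi_t)\in\mathcal Y$ for the average of $\tilde y_1,\dots,\tilde y_t$. For a fixed algorithm, $\bar y_t$ is the same function of the history under every $\theta$. Set $\bar R_t(\theta)=\mathbb E_\theta\ell_\theta(\bar y_t)$. Let $y^*=(w^*,u^*,\phi^*)$ maximize $f_\theta$ over $\mathcal Y$. All stopping times take values in $\{1,\dots,T\}$.

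**Two-point inequality.** Suppose $\theta,\theta'$ differ only in coordinate $k$, where both lie in $[\frac18,\frac78]$. If $X,X'\ge0$ are functions of the first $t$ steps and $X+X'\ge s$, then
$$\mathbb E_\theta X+\mathbb E_{\theta'}X'\ge\frac s2\exp\big(-10(\theta_k-\theta'_k)^2\,\mathbb E_\theta N_{t,k}\big).\tag{1}$$
This combines the Bretagnolle–Huber bound $\int\min(d\mathbb P,d\mathbb P')\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$, the chain rule (Lattimore & Szepesvári, 2020, Ch. 14–15), and $\mathrm{kl}(v,v')\le(v-v')^2/(v'(1-v'))$. It also holds conditionally on the sequence of contexts.

The next lemma is the telescoping argument of Berthet & Perchet (2017) and Do et al. (2023).

**Lemma 6.** *Under Assumption A, let $g_s=\nabla f_\theta(\hat y_{s-1})$. On every trajectory and for all $t\le T$,*
$$t\,\ell_\theta(\hat y_t)\le\sum_{s\le t}\langle g_s,y^*-y_s\rangle+2C\Lambda.$$

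*Proof.* Smoothness gives
$$s\,\ell_\theta(\hat y_s)\le s\,\ell_\theta(\hat y_{s-1})-\langle g_s,y_s-\hat y_{s-1}\rangle+2C/s.$$
Concavity gives $\ell_\theta(\hat y_{s-1})\le\langle g_s,y^*-\hat y_{s-1}\rangle$. Hence
$$s\,\ell_\theta(\hat y_s)\le(s-1)\ell_\theta(\hat y_{s-1})+\langle g_s,y^*-y_s\rangle+2C/s,$$
and we sum over $s$. ∎

**Lemma 7.** *Under Assumption A, for any algorithm and stopping time $\tau$, let $A=\mathbb E[\tau\ell_\theta(\hat y_\tau)]$ and $\bar A=\mathbb E[\tau\ell_\theta(\bar y_\tau)]$. Then $\bar A\le2A+C\Lambda$ and $A\le2\bar A+C\Lambda$. For deterministic $\tau$, $\Lambda$ can be replaced by $1$.*

*Proof.* Write $\ell_\theta(y)=\langle\nabla f_\theta(y^*),y^*-y\rangle+B(w)$. By optional stopping, the first term contributes equally to $A$ and $\bar A$. This contribution is nonnegative because $\bar y_\tau\in\mathcal Y$.

The function $B$ is nonnegative and $C$-smooth on $\mathbb R^m$, so $\|\nabla B\|^2\le2CB$. It follows that $B(w')\le2B(w)+C\|w-w'\|^2$ for all $w,w'$.

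Finally, $M_t=t(\hat w_t-\bar w_t)$ is a martingale whose increments have conditional second moment at most 1. So $\|M_t\|^2/t-\sum_{s\le t}1/s$ is a supermartingale, and $\mathbb E[\|M_\tau\|^2/\tau]\le\Lambda$. For deterministic $\tau$, this expectation is at most 1. ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 1

Assume $\delta^+>0$, since otherwise the claim is trivial. Let $\theta^\pm=\theta\pm he_k$ and
$$t=\Big\lceil\tfrac1{40}\min\{T,1/(h\delta^+)\}\Big\rceil.$$
Then $t\le T$ and $t(\delta^+-\delta^-)\ge\Gamma_T(\theta;k,h)/40$. For $y\in\mathcal Y$ we have $f_{\theta^\pm}(y)\le F(\theta)\pm h\phi_k$, so
$$\ell_{\theta^+}(y)\ge\delta^+-h\phi_k,\qquad\ell_{\theta^-}(y)\ge h\phi_k-\delta^-.\tag{2}$$

If $R_t(\theta^-)\ge\delta^+-\delta^-$, we are done. Otherwise, Jensen's inequality and (2) at $y=\mathbb E_{\theta^-}\hat y_t$ give $\mathbb E_{\theta^-}N_{t,k}\le t\delta^+/h$. Therefore
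$$10(2h)^2\,\mathbb E_{\theta^-}N_{t,k}\le40h\delta^+t\le1+40h^2\le2.$$
By (2), the nonnegative variables $\ell_{\theta^\pm}(\bar y_t)$ sum to at least $\delta^+-\delta^-$. Inequality (1) yields $\max_\pm\bar R_t(\theta^\pm)\ge(\delta^+-\delta^-)/30$. Lemma 7 gives $tR_t\ge(t\bar R_t-C)/2$, which concludes the proof. ∎

### C.2 Proof of Theorem 2

**Lemma 8.** *For all $y=(w,u,\phi)\in\mathcal Y$, $k\le d$, $1\le t\le T$ and $\lambda\ge1$,*
$$\big(\sqrt{t\phi_k}-\sqrt{t\phi_k^*}\big)_+\le\frac{t\,\ell_\theta(y)}\lambda+\lambda\big(8+\Gamma_T(\theta)\big).$$

*Proof.* Assume $\phi_k>\phi_k^*$ and let $h=\lambda/\sqrt{t\phi_k}$. If $h>1/8$, the left side is at most $8\lambda$. Otherwise, $\lambda$ times the left side is at most $th(\phi_k-\phi_k^*)$. It then suffices to prove $tX\le\lambda^2\Gamma_T(\theta)$ for
$$X=h(\phi_k-\phi_k^*)-\ell_\theta(y).$$

From $F(\theta+he_k)\ge f_\theta(y)+h\phi_k$, we get $h\phi_k-\ell_\theta(y)\le\delta^+$. From $F(\theta-he_k)\ge F(\theta)-h\phi_k^*$, we get $h\phi_k^*\ge\delta^-$. Thus $X\le\delta-\delta^-$, where $\delta=\min\{\delta^+,h\phi_k\}$.

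We may assume $\delta>\delta^-$. Since $t\le T$ and $t=\lambda^2/(h^2\phi_k)\le\lambda^2/(h\delta)$,
$$tX\le\lambda^2\min\Big\{T(\delta-\delta^-),\frac{1-\delta^-/\delta}h\Big\}\le\lambda^2\,\Gamma_T(\theta;k,h).\qquad∎$$

To prove the theorem, we bound the finite quantity $M=\sup_\tau\mathbb E[\tau\ell_\theta(\hat y_\tau)]$, where $\tau$ ranges over stopping times.

**Step 1: Index errors.** Let $\varepsilon_t=U_t-\theta$. The algorithm maximizes its score in every context, so $\tilde y_t$ maximizes $\langle g_t+(0,0,\varepsilon_{t-1}),\cdot\rangle$ over $\mathcal Y$. Comparing with $y^*$ in Lemma 6 gives
$$\mathbb E[\tau\ell_\theta(\hat y_\tau)]\le2C\Lambda+\sum_kS_k,\qquad S_k=\mathbb E\sum_{t\le\tau}\varepsilon_{t-1,k}(\chi_{t,k}-\phi_k^*).\tag{3}$$

**Step 2: Summation by parts.** Fix $k$ and drop it from the notation. Let $\Delta_t=N_t-t\phi^*$ and $Z_t=(\sqrt{N_t}-\sqrt{t\phi^*})_+$, so that $\Delta_t\le2\sqrt{N_t}Z_t$. We have
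$$\sum_{t\le\tau}\varepsilon_{t-1}(\Delta_t-\Delta_{t-1})=\varepsilon_\tau\Delta_\tau+\sum_{t\le\tau}(\varepsilon_{t-1}-\varepsilon_t)\Delta_t.$$
Both $\Delta_t$ and the event $\{t\le\tau\}$ are determined before the click of step $t$ is drawn. Averaging over that click replaces $\varepsilon_{t-1}-\varepsilon_t$ by $\chi_tD_t$, where, with $n=N_{t-1}$,
$$D_t=\frac{\hat\theta_{t-1}-\theta}{n+2}+\beta\Big(\frac1{\sqrt{n+1}}-\frac1{\sqrt{n+2}}\Big).$$
Hence
$$S=\mathbb E\Big[\varepsilon_\tau\Delta_\tau+\sum_{t\le\tau}\chi_tD_t\Delta_t\Big].\tag{4}$$

By Hoeffding's inequality, with probability at least $1-1/T$, the sum of the first $n$ clicks is within $\sqrt{n\Lambda}$ of $n\theta$ for all $n\le T$. On this event, $|\hat\theta_t-\theta|\le\beta/(2\sqrt{N_t+1})$ for all $0\le t\le T$. We also have
$$\frac1{2\sqrt{n+1}\,(n+2)}\le\frac1{\sqrt{n+1}}-\frac1{\sqrt{n+2}}\le\frac1{\sqrt{n+1}\,(n+2)}.$$
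On the event, it follows that
$$0\le\varepsilon_t\le\frac{3\beta}{2\sqrt{N_t+1}},\qquad0\le D_t\le\frac{3\beta}{2\sqrt{N_t}\,(N_t+1)}\quad\text{when }\chi_t=1.$$
Let $\tau_n$ be the time of the $n$-th observation, or $T$ if there is none by then. Because the coefficients above are nonnegative, the integrand of (4) is at most
$$3\beta\Big(Z_\tau+\sum_{n=1}^T\frac{Z_{\tau_n}}{n+1}\Big).$$
Outside the event it is at most $4\beta T\Lambda$, since $|\varepsilon_t|\le2\beta$, $|D_t|\le2\beta/(N_{t-1}+2)$ and $|\Delta_t|\le T$. We conclude that
$$S\le6\beta\Lambda\sup_\sigma\mathbb EZ_\sigma+4\beta\Lambda,\tag{5}$$
where $\sigma$ ranges over stopping times.

**Step 3: Bounding the excess.** Let $p_t=\mathbb E[\chi_t\mid\mathcal F_{t-1}]$ and $\bar N_t=\sum_{s\le t}p_s=t\bar\phi_t$. The process $\bar N_t$ is predictable and nondecreasing. So the conditional expected increment of $(N_t-\bar N_t)^2/(\bar N_t+1)$ is at most $p_t/(\bar N_t+1)$, and
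$$\mathbb E\frac{(N_\sigma-\bar N_\sigma)^2}{\bar N_\sigma+1}\le\mathbb E\sum_{t\le T}\frac{p_t}{\bar N_t+1}\le\Lambda.$$
Concavity of the square root gives $\sqrt N\le\sqrt{\bar N}+1+|N-\bar N|/(2\sqrt{\bar N+1})$. Applying Lemma 8 to $\bar y_\sigma$, and then Lemma 7, we obtain
$$\mathbb EZ_\sigma\le\frac{2M+C\Lambda}\lambda+\lambda\big(8+\Gamma_T(\theta)\big)+2\sqrt\Lambda.\tag{6}$$

Take $\lambda=24d\beta\Lambda$ and combine (3), (5) and (6). The coefficient of $M$ on the right is $1/2$, so $M\lesssim C\Lambda+\lambda^2(1+\Gamma_T(\theta))$. Finally, $\lambda^2\lesssim d^2\Lambda^3$. ∎

### C.3 Proof of Theorem 3

**Lemma 9.** *We have $\sup_T\Gamma_T(\theta)<\infty$ for almost every $\theta$, and $\int_{[0,1]^d}\Gamma_T(\theta)\,d\theta\lesssim d\Lambda^2$.*

*Proof.* By Fubini's theorem, it suffices to fix $k$ and all coordinates except $v=\theta_k$. Let $\sigma(v)\in[0,1]$ be the right derivative of $F$ along this line. It is nondecreasing, hence differentiable almost everywhere.

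At a point of differentiability, $\delta^+-\delta^-\le h(\sigma(v+h)-\sigma(v-h))=O(h^2)$. If $\sigma(v)>0$, then $\delta^+\ge h\sigma(v)$, so $\Gamma_T(\theta;k,h)$ is bounded in $T$ and $h$. If $\sigma(v)=0$ and $v$ is not the right endpoint of $\{\sigma=0\}$, then $\delta^+=0$ for small $h$. The bound $1/h$ covers the remaining $h$. This proves the first claim.

For $h\in(\eta/2,\eta]$,
$$\Gamma_T(\theta;k,h)=\int_{\delta^-/h}^{\delta^+/h}\min\Big\{Th,\frac1{\delta^+}\Big\}ds\le\int_{\sigma(v-\eta)}^{\sigma(v+\eta)}\min\Big\{T\eta,\frac2{\eta s}\Big\}ds.$$
For each $s$, the set $\{v:\sigma(v-\eta)<s<\sigma(v+\eta)\}$ has length at most $2\eta$. The integral of the right side over $v$ is therefore at most
$$\int_0^1\min\{2T\eta^2,4/s\}\,ds\lesssim\min\{T\eta^2,\Lambda\}.$$
Summing over $\eta=2^{-3},2^{-4},\dots$ and over $k$ proves the second claim. ∎

By concavity, the cumulative regret is at most the sum of those of the epochs. Theorem 2 thus gives, for anytime FW-UCB,
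$$\max_{t\le T}tR_t(\theta)\lesssim d^2\Lambda^4(1+\Gamma_T(\theta))+C\Lambda^2.\tag{7}$$
Part 1 follows from Lemma 9.

For part 2, let $W_T(\theta)=\max_{t\le T}t\bar R_t(\theta)$. Lemmas 7 and 9 and (7) give $\int W_T=O(\ln^6T)$. By countable stability of dimension, we may restrict $\theta$ to a compact subset of $(0,1)^d$. Fix conjugate exponents $q,q'>1$. Below, $K$ denotes constants independent of $t$, $T$ and $\theta$, and $T$ is large.

Let $Q$ be the cube with center $\theta$ and half-side $T^{-1/2}$. For $\theta'\in Q$, let $L$ be the likelihood ratio of $\theta$ to $\theta'$ over $T$ steps. Under $\theta'$, each observed click multiplies the conditional expectation of $L^{q'}$ by
$$\theta_k^{q'}(\theta'_k)^{1-q'}+(1-\theta_k)^{q'}(1-\theta_k')^{1-q'}\le1+K(\theta_k-\theta_k')^2\le1+K/T.$$
There are at most $dT$ observations, so $\mathbb E_{\theta'}L^{q'}\le K$.

The loss $\ell_{\theta'}(\bar y_t)$ is nonnegative, bounded, and convex in $\theta'$. For $t\le T$, convexity followed by Hölder's and Jensen's inequalities gives
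$$\bar R_t(\theta)\le\frac1{|Q|}\int_Q\mathbb E_\theta\,\ell_{\theta'}(\bar y_t)\,d\theta'\le K\Big(\frac1{|Q|}\int_Q\bar R_t(\theta')\,d\theta'\Big)^{1/q}.\tag{8}$$

Let $\theta\in E_\gamma$ and $0<\gamma'<\gamma$. By Lemma 7, for infinitely many $T=2^j$ there is $t\in(T/2,T]$ with $\bar R_t(\theta)\ge T^{\gamma'-1}$. Setting $\gamma''=1-q(1-\gamma')$, inequality (8) gives $\int_QW_T\ge T^{\gamma''-d/2}/K$.

A maximal disjoint family of such cubes has $O(T^{d/2-\gamma''}\ln^6T)$ members. Doubling their sides covers all such centers $\theta$. For $s>d-2\gamma''$, the $s$-th powers of the diameters are summable over all these cubes and all $j$. Every point of $E_\gamma$ in our compact set is covered infinitely often, so these points have zero $s$-dimensional Hausdorff measure. Let $q\downarrow1$ and $\gamma'\uparrow\gamma$. ∎

## D Proofs of Section 4

In this section, $c>0$ denotes universal constants.

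### D.1 The optimal policy

Let $\theta\in[\frac18,\frac78]$. Define $w_1^*=\frac12$ for $\psi_{\rm Gini}$ and $w_1^*=\frac38+\frac\theta4$ for $\psi_{\rm quad}$, with $w_2^*=1-w_1^*$. In both cases, $\frac12(\theta-\frac12)(-1,1)$ is a supergradient of $\psi$ at $w^*$. Under the resulting linearization, the advantage of item 1 for a user who values it at $v$ is $v-\theta$.

Show item 1 to returning users with $x>\theta$, and to new users of total probability
$$\phi^*(\theta)=w_1^*-\tfrac14\rho\big((\theta,1)\big)\in\big[\tfrac18,\tfrac58\big].\tag{9}$$
Show item 2 otherwise. This policy has exposure $w^*$ and maximizes the linearization, so it is optimal. It shows each item to new users of total probability at least $1/8$.

By concavity, the regret is at least the regret for this linearization:
$$TR_T(\theta)\ge G_T(\theta):=\mathbb E_\theta\!\!\sum_{t\le T:\ \text{returning}}\!\!\Big[(\theta-x_t)_+\mathbf 1\{a_t=1\}+(x_t-\theta)_+\mathbf 1\{a_t=2\}\Big].$$
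The function $G_T$ is continuous in $\theta$. For an anytime algorithm, it is nondecreasing in $T$.

Suppose $\theta+\epsilon\le x\le\theta'-\epsilon$ and $\theta'-\theta\le T^{-1/2}$. Each arrival of $x$ costs at least $\epsilon$ under one of the two parameters, whichever item is shown. Apply (1) conditionally on the contexts, and then average over them. This gives
$$G_T(\theta)+G_T(\theta')\ge c\,T\epsilon\,\rho(\{x\}).\tag{10}$$

### D.2 From pairs to fixed instances

Let $l_n=\lceil\sqrt n\rceil$ and $\epsilon_n=2^{-n-l_n}$. Write $\theta|n$ for the first $n$ binary digits of $\theta$.

**Lemma 10.** *Let $J_n$ be real functions and $A_\omega$ be numbers. Suppose that for every word $\omega$ of length $n\ge2$ with $I_\omega\subseteq[\frac14,\frac34]$,*
$$J_n(\theta)+J_n(\theta')\ge2A_\omega\quad\text{whenever }\theta,\theta'\in I_\omega\text{ and }|\theta-\theta'|\ge3\epsilon_n.$$
*Then for each $p\in(0,1)$ and $\nu_p$-almost every $\theta\in[\frac14,\frac34]$, we have $J_n(\theta)\ge A_{\theta|n}$ for all large $n$.*

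*Proof.* The set $\{\theta\in I_\omega:J_n(\theta)<A_\omega\}$ has diameter at most $3\epsilon_n$. It is therefore covered by four dyadic subintervals of $I_\omega$ of length $\epsilon_n$. Their total measure is at most $4\max\{p,1-p\}^{l_n}\nu_p(I_\omega)$. These bounds are summable over $\omega$ and $n$, so the Borel–Cantelli lemma applies. ∎

### D.3 Proof of Theorem 4

We use the standard binomial estimates, which give
$$\frac{2^{-nH(j/n)}}{n+1}\le\kappa(\omega)\le2^{-nH(j/n)}.\tag{11}$$

**Part 1.** Let $\theta<\theta'$ be as in Lemma 10. The interval $[\theta+\epsilon_n,\theta'-\epsilon_n]$ contains a midpoint $x_{\omega'}$, where $\omega'$ extends $\omega$ by $l_n$ digits. By (10), the lemma applies with
$$J_n=G_{4^n},\qquad A_\omega=c\,4^n\epsilon_n\min_{\omega'}\rho(\{x_{\omega'}\}),$$
the minimum being over all such extensions.

For $\nu_p$-almost every $\theta$, the frequency of ones in $\theta|n$ tends to $p$. Since $l_n=o(n)$, the same holds uniformly over its extensions. By (11), $A_{\theta|n}\ge2^{n(1-H(p))-o(n)}$. Monotonicity of $G_T$ on $4^n\le T<4^{n+1}$ now gives $G_T(\theta)\ge T^{(1-H(p))/2-o(1)}$.

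Every set of positive $\nu_p$-measure has Hausdorff dimension at least $H(p)$ (Billingsley, 1965). Choosing $H(p)=1-2\gamma$ proves the dimension bound.

**Part 2.** For each $N$, the set
$$O_N=\bigcup_{T\ge N}\big\{\theta\in[\tfrac14,\tfrac34]:G_T(\theta)>\alpha_T\sqrt T\big\}$$
is relatively open. Any open subinterval contains an atom $x$ of $\rho$. By (10), one of the points $x\pm\frac1{2\sqrt T}$ has $G_T\ge c\,\rho(\{x\})\sqrt T$. For large $T$, this point lies in the subinterval and in $O_N$. Thus $O_N$ is dense, and $\bigcap_NO_N$ is a dense $G_\delta$ by Baire's theorem.

**Converse.** Suppose the digits of $\theta$ have limiting frequency $p\in(0,1)$. A run of equal digits starting at position $n+1$ then has length $o(n)$. Hence $\theta$ is at distance at least $2^{-n-o(n)}$ from the endpoints of $I_{\theta|n}$.

The atoms in the interior of $I_\omega$ correspond to $\omega$ and its extensions. Since $\kappa(\omega0)+\kappa(\omega1)=\kappa(\omega)$, their total mass is at most $\kappa(\omega)$. By (11), $\rho([\theta-h,\theta+h])=O(h^s)$ for every $0<s<H(p)$.

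The quantity (9) is a subgradient of $F$. For $h\le1/8$, it follows that $\delta^+\ge h/8$ and
$$\delta^+-\delta^-\le h\big(\phi^*(\theta+h)-\phi^*(\theta-h)\big)=O(h^{1+s}).$$
Therefore $\Gamma_T(\theta)=O(\sup_h\min\{Th^{1+s},h^{s-1}\})=O(T^{(1-s)/2})$. Apply (7) and let $s\uparrow H(p)$. ∎

### D.4 Proof of Theorem 5

Let $g_t=\nabla f_\theta(\hat y_{t-1})$ and $\pi_t=\frac12+2(\hat w_{t-1,1}-\hat w_{t-1,2})$. The variable $\pi_t$ is a function of the history alone. Under the weights $g_t$, the advantage of item 1 for a new user is $\theta-\pi_t$. Averaging over the context and the feedback of each step gives
$$\mathbb E_\theta R_T^{\rm scal}=\mathbb E_\theta\sum_{t\le T}\max_{y\in\mathcal Y}\langle g_t,y-y^*\rangle+\mathbb E_\theta\sum_{t\le T}\langle g_t,y^*-y_t\rangle.$$

By Lemma 6 and $R_T\ge0$, the second term is at least $-4\Lambda$. For the first, modify the optimal policy by showing every new user the item preferred under $g_t$. By (9), this gains at least $|\theta-\pi_t|/8$. Hence
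$$\mathbb E_\theta R_T^{\rm scal}\ge\tfrac18V_T(\theta)-4\Lambda,\qquad V_T(\theta)=\mathbb E_\theta\sum_{t\le T}|\theta-\pi_t|.$$

When $|\theta-\theta'|\le T^{-1/2}$, the triangle inequality and (1) give $V_T(\theta)+V_T(\theta')\ge cT|\theta-\theta'|$. Apply Lemma 10 with $J_n=V_{4^n}$, $A_\omega=c\,4^n\epsilon_n$ and $p=\frac12$, for which $\nu_p$ is Lebesgue measure. Since $V_T$ is nondecreasing in $T$, we obtain $V_T(\theta)\ge T^{1/2-o(1)}$ for almost every $\theta\in[\frac14,\frac34]$. ∎
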